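# Approximate Cross Validation for Non-differentiable Pairwise Losses: Self-Smoothing, a Limit Law and the Matched Kernel

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate cross-validation replaces retraining by a linear correction to one fitted model. Its error bounds require a smooth loss, while RankSVM and rank regression minimize a pairwise hinge. We show that such objectives are smooth enough at the scale of a deletion. With $n$ samples, the linear correction reproduces leave-pair-out cross-validation up to $\tilde O(n^{-3/2})$. For rank regression we find the Gaussian limit law of the error, and prove that no fixed kernel for smoothing the Hessian, at any bandwidth of order $1/n$ or larger, improves the rate. Exactly one pair-dependent kernel removes the Gaussian term. A correction based on its empirical version has error $\tilde O(n^{-2})$, the rate known for smooth losses. For hinge losses on three or more samples, this rate holds without correction.

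## CCS CONCEPTS

• **Computing methodologies** → **Cross-validation**; **Ranking**.

## KEYWORDS

approximate cross-validation, pairwise learning, hinge loss, U-statistics

## 1 INTRODUCTION

Leave-pair-out cross-validation (CV) evaluates each pair of samples with a model trained on the other $n-2$, and so needs $\binom n2$ fits. Zhu and Liu [18] approximate it from a single fit, with a stated error of $O(n^{-2})$ for losses with three bounded derivatives. For non-differentiable losses they suggest smoothing, and leave the resulting error unanalyzed.

For pointwise learning, $O(n^{-2})$ bounds are proved in [9, 17]. Non-smooth penalties are covered by [17] and, in high dimensions, by [2, 12], always with a differentiable loss. Formulas for non-smooth pointwise losses are derived and tested empirically in [16]. Non-smoothness is a real obstacle: the delete-one jackknife already fails for the median (see [14]).

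Pairwise statistics are known to behave better. The jackknife variance of the Hodges–Lehmann estimator is consistent [13], and U-quantiles can be smoother than ordinary quantiles [1]. These one-dimensional results are the closest precedents for our work. In several dimensions, [5] bounds subgradient increments of non-smooth objectives, including rank regression, with an additive error of order $(\log n)/n$. That exceeds the whole effect of deleting a pair.

We ask how much accuracy the kinks of a pairwise loss cost, and whether the choice of smoothing matters. A count suggests the answer. A deletion moves the model by about $1/n$ and crosses about $n$ of the $n^2$ kinks. Each has weight $n^{-2}$, so their total should fluctuate by $n^{-3/2}$. We identify this fluctuation and cancel it. Our contributions are:

(1) **Self-Smoothing.** The linear approximation has error $\tilde O(n^{-3/2})$ for pairs and $\tilde O(n^{-2})$ for larger tuples (Theorem 4.1).

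(2) **A Limit Law and a Barrier.** For rank regression, the rescaled error is asymptotically Gaussian. Its variance is a squared distance from the smoothing kernel to an explicit *matched kernel*. Conventional kernels stay a positive distance away (Theorems 4.2 and 4.3).

(3) **Recovery of the Smooth Rate.** For rank regression, one explicit correction gives error $\tilde O(n^{-2})$ (Theorem 4.4). For the general pairwise class, $O(\log\log n)$ corrections do (Theorem 5.1).

Section 2 sets up the problem and Section 3 defines the estimators. Section 4 contains the main results, followed by extensions, applications and a conclusion in Sections 5–7. Proofs are collected in the supplementary material after the references.

## 2 A FRAMEWORK FOR HINGE LOSSES

### 2.1 A General Form

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$ and empirical law $P_n$. Fix $k\ge2$; pairwise learning is the case $k=2$. We write $c$ for an ordered $k$-tuple of distinct indices, $U$ for the average over all tuples, and $U_i$ for the average over those containing $i$. The index $c$ is often omitted inside averages.

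Given Borel functions $a_c=a(Z_c)\in\mathbb R^d$ and $b_c=b(Z_c)\in\mathbb R$ with $\|a\|\le1$, define the margin, loss and subgradient by
$$m_c(\theta)=b_c-a_c^{\rm T}\theta,\qquad \ell_c=\max(m_c,0),\qquad g_c=-a_c\mathbf 1\{m_c>0\}.$$
The objective and its subgradient are
$$F(\theta)=U\ell(\theta)+\tfrac\lambda2\|\theta\|^2,\qquad G(\theta)=Ug(\theta)+\lambda\theta .$$
Let $\hat\theta$ minimize $F$. The subscript $\setminus c$ means that we average only over tuples disjoint from $c$. The CV error and the training error are
$$\mathrm{CV}=U[\ell_c(\hat\theta_{\setminus c})],\qquad \mathrm{TE}=U[\ell_c(\hat\theta)].$$
All these minimizers have norm at most $1/\lambda$. Let $B$ be the ball of radius $1/\lambda+1$.

**Assumption 1.** There are $s_0,C>0$ such that, for all $\theta\in B$ and $j\le k$:

(i) When all arguments except the $j$th are fixed, the law of $m(\theta)$ restricted to $\{a\ne0\}$ has a density at most $C$ on $[-2s_0,2s_0]$.

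(ii) When only the $j$th argument is fixed, at $z$, the measure $E[aa^{\rm T};m(\theta)\in ds]$ has a density $A_j(z;\theta,s)$ on that interval, which is $C$-Lipschitz in $(\theta,s)$.

Let $\theta^*$ solve $Eg(\theta)+\lambda\theta=0$. Put
$$H(\theta)=\lambda I+EA_1(Z;\theta,0),\qquad H=H(\theta^*),$$
$$\psi(z)=\frac1k\sum_{j=1}^kE[g(\theta^*)\mid Z_j=z]-Eg(\theta^*),\qquad \Sigma=E\psi\psi^{\rm T}.$$

Throughout, $d$, $k$, $P$ and $\lambda>0$ are fixed. An event has *overwhelming probability* if its failure probability is $O(n^{-D})$ for every $D$. We write $X=\tilde O(r)$ if $\|X\|\le r\log^Cn$ with overwhelming probability, for some constant $C$.

### 2.2 Examples

Let $Z=(X,Y)$ with $\|X\|\le1/2$. **RankSVM** has binary labels, $b=\mathbf 1\{y>y'\}$ and $a=b(x-x')$. **Rank regression** has $a=x-x'$ and $b=y-y'$, so that $U\ell$ is half the mean absolute difference of the residuals. Our sharpest results concern the second example.

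**Assumption 2.** The loss is that of rank regression, $X$ has a bounded density, and the conditional density $p(y\mid x)$ is positive with $\log p$ Lipschitz in $(x,y)$.

This allows any Lipschitz regression function with independent logistic, Laplace, Student or Cauchy noise. It implies Assumption 1 (Section 6).

## 3 FAST APPROXIMATE CROSS-VALIDATION

### 3.1 The Linear Approximation

Put $\psi_i=U_ig(\hat\theta)-Ug(\hat\theta)$ and $v_c=k\sum_{i\in c}\psi_i$. Given a matrix $M$ in the role of the Hessian, approximate $\hat\theta_{\setminus c}$ by $\hat\theta+M^{-1}v_c/n$. This gives
$$\mathrm{ACV}(M)=\mathrm{TE}+\frac1nU[g_c(\hat\theta)^{\rm T}M^{-1}v_c]=\mathrm{TE}+\frac{k^2}{n^2}\sum_i\psi_i^{\rm T}M^{-1}\psi_i. \tag{1}$$
For pairs, this is the approximation of [18, Eq. (17)], with the gradients centered to account for renormalizing the loss after a deletion.

Let $\varphi$ be an even probability density of bounded variation, supported on $[-1,1]$. Convolving the hinge with $\varphi$ at a deterministic bandwidth $h$ gives the Hessian
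$$\hat H_h=\lambda I+U\big[aa^{\rm T}h^{-1}\varphi(m(\hat\theta)/h)\big].$$
Only this matrix is smoothed. The learner and its CV error are those of the original hinge.

### 3.2 A Correction from Nearby Kinks

Let $k=2$ and $J(x,s)=\mathbf 1\{s>0\}-\mathbf 1\{s>x\}$, so that $\int J(x,s)\,ds=x$. The exact change in the subgradient is
$$\Gamma(u):=n\big(G(\hat\theta+u/n)-G(\hat\theta)\big)=\lambda u+nU\big[aJ(a^{\rm T}u,nm(\hat\theta))\big]. \tag{2}$$
With $\hat H=\hat H_{1/n}$ and $u_c^{(0)}=0$, define
$$u_c^{(j+1)}=u_c^{(j)}+\hat H^{-1}\big(v_c-\Gamma(u_c^{(j)})\big),\qquad \mathrm{ACV}_j=\mathrm{TE}+\frac1nU[g_c(\hat\theta)^{\rm T}u_c^{(j)}]. \tag{3}$$
These are Newton steps with a frozen matrix, and $\mathrm{ACV}_1=\mathrm{ACV}(\hat H)$.

### 3.3 Complexity Analysis

Formula (1) takes one pass over the pairs. For bounded $u$, only $\tilde O(n)$ pairs contribute to (2), by Lemma A.2(a). By Theorem 5.1, $\mathrm{ACV}_j-\mathrm{ACV}_1$ is an average of terms of size $\tilde O(n^{-3/2})$. Evaluating it on $n$ randomly drawn pairs therefore adds an error of only $\tilde O(n^{-2})$. The total cost after training is $\tilde O(jn^2)$, or $\tilde O(j)$ per fold.

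## 4 ERROR ANALYSIS

### 4.1 A General Bound

**Theorem 4.1.** *Under Assumption 1, for $n^{-k}\le h\le s_0$, both $|\mathrm{ACV}(\hat H_h)-\mathrm{CV}|$ and $\max_c\|\hat\theta_{\setminus c}-\hat\theta-\hat H_h^{-1}v_c/n\|$ are*
$$\tilde O\Big(n^{-2}+n^{-(k+1)/2}+\frac hn+\frac1{n\sqrt{n^kh}}\Big).$$
*Moreover, $n(\mathrm{CV}-\mathrm{TE})=k^2\operatorname{tr}(H^{-1}\Sigma)+\tilde O(n^{-1/2})$.*

**Remark 1.** For pairs, every $h\in[n^{-1},n^{-1/2}]$ gives $\tilde O(n^{-3/2})$. For $k\ge3$, the choice $h=1/n$ gives $\tilde O(n^{-2})$. The last assertion extends Stone's trace formula for CV [15] to these non-differentiable losses.

### 4.2 The Limit Law and the Matched Kernel

We now let the kernel depend on the pair. Call $K(a,s)$ *admissible* if, for some $C$ and all $a\neq0$:

- $\int K(a,s)\,ds=1$, and $K(-a,-s)=K(a,s)$ for almost every $s$;
- $K(a,s)=0$ for $|s|>C$, and $\|a\|^2K(a,\cdot)$ has total variation at most $C$.

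Set $\hat H_K=\lambda I+nU[aa^{\rm T}K(a,nm(\hat\theta))]$. For independent $Z,Z'\sim P$, put
$$u^\circ=2H^{-1}(\psi(Z)+\psi(Z')),\qquad w^\circ=H^{-1}g(Z,Z';\theta^*),$$
and $V=E[u^\circ w^{\circ\rm T}]=4H^{-1}\Sigma H^{-1}$. Define
$$L(a,s)=E\big[(a^{\rm T}w^\circ)J(a^{\rm T}u^\circ,s)\big],\qquad Q(a)=\int L(a,s)\,ds=a^{\rm T}Va.$$
Let $\nu$ be the law of $X-X'$, weighted by the density of $m(\theta^*)$ at zero given $(X,X')$.

**Theorem 4.2.** *Under Assumption 2, for every admissible $K$,*
$$n^{3/2}\big(\mathrm{ACV}(\hat H_K)-\mathrm{CV}\big)\Rightarrow N(0,\sigma^2(K)),\qquad \sigma^2(K)=2\iint(L-QK)^2\,ds\,d\nu.$$
*The matched kernel $K^*=L/Q$ is admissible. Up to null sets, it is the only admissible kernel with $\sigma^2(K)=0$.*

**Remark 2.** The bandwidth of the matched kernel is of order $\|a\|/n$, and its shape depends on the distribution of the deletion effects. If $w^\circ$ is replaced by $u^\circ$, then $K^*(a,\cdot)$ becomes the zero-bias density [10] of $a^{\rm T}u^\circ$. Pair-dependent bandwidths also occur in induced smoothing [4], with a Gaussian kernel at the larger scale $n^{-1/2}$.

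**Theorem 4.3.** *Under Assumption 2, there is $\sigma_*>0$, depending only on $P$ and $\lambda$, with the following property. For every $\varphi$, every deterministic sequence $h_n\le s_0$ with $\liminf nh_n>0$, and every $x>0$,*
$$\limsup_{n\to\infty}\Pr\big(n^{3/2}|\mathrm{ACV}(\hat H_{h_n})-\mathrm{CV}|\le x\big)\le\Pr\big(|N(0,\sigma_*^2)|\le x\big).$$

### 4.3 Recovering the Smooth Rate

Define $\hat L$ and $\hat Q$ like $L$ and $Q$, using the empirical distribution of $(u_c^{(1)},\hat H^{-1}g_c(\hat\theta))$ in place of the law of $(u^\circ,w^\circ)$. Equations (2) and (3) give
$$\mathrm{ACV}_2=\mathrm{ACV}_1-U\big[\hat L(a,nm(\hat\theta))-\hat Q(a)\varphi(nm(\hat\theta))\big].$$
Thus the second step subtracts the empirical mismatch between the two kernels.

**Theorem 4.4.** *Under Assumption 2, $|\mathrm{ACV}_2-\mathrm{CV}|=\tilde O(n^{-2})$.*

**Remark 3.** Bounding each fold separately gives only $\tilde O(n^{-7/4})$ (Theorem 5.1). The additional factor $n^{-1/4}$ comes from cancellation between folds.

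## 5 EXTENSIONS

### 5.1 General Pairwise Hinges

Further steps make Assumption 2 unnecessary.

**Theorem 5.1.** *Under Assumption 1 with $k=2$, uniformly in $j\ge1$,*
$$|\mathrm{ACV}_j-\mathrm{CV}|+\max_c\|\hat\theta_{\setminus c}-\hat\theta-u^{(j)}_c/n\|=\tilde O\big(n^{-2+2^{-j}}\big).$$
*In particular, $j=\lceil\log_2\log_2n\rceil$ gives $\tilde O(n^{-2})$.*

### 5.2 General $t$-fold CV

Split the indices into $t$ equal folds, independently of the data. As in [18], $t$-CV averages the losses of pairs within each fold $\mathcal W$ at $\hat\theta_{\setminus\mathcal W}$. Define $t$-ACV by evaluating the same losses at $\hat\theta+\hat H^{-1}(G-G_{\setminus\mathcal W})(\hat\theta)$.

**Theorem 5.2.** *Under Assumption 1 with $k=2$ and $2\le t\le n/2$,*
$$|t\text{-ACV}-t\text{-CV}|=\tilde O\big(1/(n\sqrt t)\big).$$

## 6 APPLICATIONS

**Example 1: Rank regression.** Suppose that $p(y\mid x)$ is bounded and Lipschitz in $y$, uniformly in $x$. Then Assumption 1(i) holds. Part (ii) follows from
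$$A_1(z;\theta,s)=E[aa^{\rm T}p(y-a^{\rm T}\theta-s\mid X')]$$
and the analogous formula for $A_2$. This covers Gaussian noise. It also covers Assumption 2, under which $1\ge p(y\mid x)\int e^{-C|s|}ds$ and $|\partial_yp|\le Cp$. The same argument applies to the three-sample loss with $a=(x+x'-2x'')/2$ and $b=(y+y'-2y'')/2$.

**Example 2: RankSVM.** Suppose that the two class densities are Lipschitz on $\mathbb R^d$, and take $s_0=1/4$. If $a\ne0$, then $|m(\theta)|\le1/2$ forces $\|\theta\|\ge1/2$. The densities in Assumption 1 therefore vanish for $\|\theta\|<1/2$. For $\|\theta\|\ge1/4$, they equal $\|\theta\|^{-1}$ times hyperplane integrals of compactly supported Lipschitz functions. Hence they are bounded and Lipschitz, and Theorem 5.1 applies.

**Corollary 6.1.** *For these two pairwise learners, leave-pair-out CV can be computed to within $\tilde O(n^{-2})$ from one fit and $\tilde O(n^2)$ further operations.*

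## 7 CONCLUSION

In rank regression, the kinks add a Gaussian error of order $n^{-3/2}$ to approximate CV. Conventional smoothing leaves this error in place, and the empirical matched correction reduces it to $\tilde O(n^{-2})$. The general upper bounds also cover RankSVM and larger tuples. The limit law, the barrier and the single-correction theorem are proved for rank regression only. All results keep the dimension and the penalty fixed.

## SUPPLEMENTARY MATERIAL

### A. The Local Expansion

**Lemma A.1.** *Let $f$ be a function of $k$ samples with $|f|\le C$. Suppose that integrating $|f|$ over any one argument gives at most $C\rho$. Let $f_j(z)$ be its mean with the $j$th argument fixed at $z$. Then*
$$Uf=Ef+\sum_j(P_n-P)f_j+\tilde O\big(\rho/n+\sqrt{\rho/n^k}+n^{-k}\big).$$
*Also $U|f|=\tilde O(\rho+n^{-k})$ and $\max_iU_i|f|=\tilde O(\rho+1/n)$.*

*Proof.* For a symmetric, completely degenerate kernel $\pi$ of order $j$, and $p>2$, [8, Proposition 2.4] and decoupling [7] give
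$$\Big\|\sum\pi(Z_{i_1},\dots,Z_{i_j})\Big\|_p\le Cp^j\max_{0\le l\le j}\big(n^l\sup E_l\pi^2\big)^{1/2}.$$
Here the sum runs over distinct indices, and $E_l$ integrates out $l$ arguments.

Symmetrize $f$ and take its Hoeffding decomposition. The components of order below $k$ are bounded by $C\rho$. The last component is bounded by $C$ and has $E_1\pi^2\le C\rho$. Markov's inequality with $p=\log^2n$ gives the expansion. Applying it to $|f|$ bounds $U|f|$. For $U_i|f|$, condition on $Z_i$ and use Bernstein's inequality for U-statistics [11]. ∎

**Discretization.** Let $f(a,s)$ be uniformly bounded, with uniformly bounded variation in $s$. Suppose that Assumption 2 holds, or that $f=f_1(a)f_2(s)$ with $f_1(0)=0$ and $f_2$ constant on each side of $[-s_0,s_0]$.

Moving $\theta$ by at most $n^{-k}$ changes $f(a,m(\theta))$ by at most the variation of $f(a,\cdot)$ over $[m(\theta)-n^{-k},m(\theta)+n^{-k}]$. By Fubini's theorem, this variation satisfies Lemma A.1 with $\rho=n^{-k}$. We may therefore take a union bound over an $n^{-k}$-net of $B$, called *the grid*, and extend it to $B$. The additional error is $\tilde O(n^{-k})$ for $U$ and $\tilde O(1/n)$ for $U_i$.

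**Lemma A.2.** *Put $H_n(\theta)=H(\theta)+\sum_j(P_n-P)A_j(\cdot\,;\theta,0)$. The following hold uniformly over $\theta,\theta'\in B$ with $r=\|\theta'-\theta\|\le s_0$, and over $0\le x\le s_0$.*

*(a) The indicator of $\{a\ne0,\ |m(\theta)|\le x\}$ has $U$-average $\tilde O(x+n^{-k})$ and $U_i$-averages $\tilde O(x+1/n)$.*

*(b) $G(\theta')-G(\theta)=H_n(\theta)(\theta'-\theta)+\tilde O\big(r^2+r/n+\sqrt{r/n^k}+n^{-k}\big)$.*

*(c) $\hat H_h-H_n(\hat\theta)=\tilde O\big(h+1/n+(n^kh)^{-1/2}\big)$ for each choice of $h\in[n^{-k},s_0]$.*

*(d) Each of $\hat\theta-\theta^*$, $H_n(\hat\theta)-H$ and $\max_i\|\psi_i-\psi(Z_i)\|$ is $\tilde O(n^{-1/2})$.*

*Proof.* For (a), apply Lemma A.1 on the grid with dyadic $x$.

For (b), we first check that $E[g(\theta)\mid Z_j=z]$ has derivative $A_j(z;\theta,0)$. After the hinge is mollified, the derivative is an average of $A_j(z;\theta,s)$ over small $s$. It converges uniformly as the mollification vanishes, while the conditional means converge by Assumption 1(i). Thus $g(\theta')-g(\theta)$ has projections $A_j(z;\theta,0)(\theta'-\theta)+O(r^2)$. Apply Lemma A.1 to it with $\rho=r$.

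For (c), use the kernel $aa^{\rm T}\varphi(m(\theta)/h)$. It has $\rho=h$ and projections $hA_j(z;\theta,0)+O(h^2)$. Divide the expansion by $h$.

For (d), strong convexity gives $\lambda\|\hat\theta-\theta^*\|\le\|G(\theta^*)\|=\tilde O(n^{-1/2})$. The other two bounds hold at $\theta^*$ by Hoeffding's inequality. They transfer to $\hat\theta$ by (a) and the Lipschitz continuity of $H_n$. ∎

**Lemma A.3.** *Put $\delta_c=n(\hat\theta_{\setminus c}-\hat\theta)$. Then $\|\delta_c\|\le C$ and, uniformly in $c$,*
$$\Gamma(\delta_c)=v_c+\tilde O(1/n),\qquad n(\mathrm{CV}-\mathrm{TE})=U[g_c(\hat\theta)^{\rm T}\delta_c]+\tilde O(1/n). \tag{4}$$
*Here $\Gamma$ is defined by (2) for every $k$.*

*Proof.* The fraction of tuples meeting $c$ is $k^2/n+O(n^{-2})$. So $F-F_{\setminus c}$ is $O(1/n)$-Lipschitz, and strong convexity bounds $\delta_c$. A fraction $O(n^{-2})$ of the tuples meet $c$ more than once. Hence, for all $\theta$,
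$$n(G-G_{\setminus c})(\theta)=k\sum_{i\in c}(U_i-U)g(\theta)+O(1/n).$$
At $\hat\theta_{\setminus c}$, the right side is $v_c+\tilde O(1/n)$ by Lemma A.2(a). The same lemma with $x=0$ shows that $G(\hat\theta)$ and $G_{\setminus c}(\hat\theta_{\setminus c})$ are $\tilde O(n^{-k})$, since they differ from the zero subgradient only through tuples lying on a kink. This proves the first identity.

Linearizing $\ell_c$ between $\hat\theta$ and $\hat\theta_{\setminus c}$ has error $O(1/n)$. The error vanishes unless $a_c\ne0$ and $|m_c(\hat\theta)|\le C/n$. Such tuples form a fraction $\tilde O(1/n)$, which proves the second identity. ∎

**Proof of Theorem 4.1.** Lemma A.2(b) and (4) give
$$H_n(\hat\theta)\delta_c=v_c+\tilde O(n^{-1}+n^{-(k-1)/2}).$$
Now use Lemma A.2(c), the bound $\hat H_h\succeq\lambda I$, and the second identity in (4). The trace formula follows from (1) with $h=1/n$ and Lemma A.2(d). ∎

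From now on $k=2$. Put $\xi(u)=\Gamma(u)-Hu$, so that $\xi(0)=0$. By Lemma A.2(b,d), uniformly on any fixed ball,
$$\|\xi(u)-\xi(u')\|=\tilde O\big(\sqrt{\|u-u'\|/n}+1/n\big). \tag{5}$$
This remains true if $\hat\theta$ in (2) is replaced by any point within $\tilde O(n^{-1/2})$ of $\theta^*$. Also, (3) and (4) give
$$u_c^{(j+1)}-\delta_c=\hat H^{-1}\big[(\hat H-H)(u_c^{(j)}-\delta_c)+\xi(\delta_c)-\xi(u_c^{(j)})\big]+\tilde O(1/n). \tag{6}$$

**Proof of Theorem 5.1.** Let $x_j=\max(1,n\max_c\|u_c^{(j)}-\delta_c\|)$, so that $x_0\le Cn$. Since $\hat H-H=\tilde O(n^{-1/2})$, equations (5) and (6) give $x_{j+1}\le\Lambda\sqrt{x_j}$ whenever $x_j\le Cn$. Here $\Lambda$ is a fixed power of $\log n$, and one event serves for all $j$. By induction, $x_j\le Cn$ and $x_j\le\Lambda^2(Cn)^{2^{-j}}$. Apply (4). ∎

**Proof of Theorem 5.2.** Apply Lemma A.1 with $\rho=1$ to the full and reduced samples. Their empirical laws differ by $(P_{\mathcal W}-P_{\mathcal W^c})/t$, so $G-G_{\setminus\mathcal W}=\tilde O((nt)^{-1/2})$ uniformly on $B$. Thus $r=\|\hat\theta_{\setminus\mathcal W}-\hat\theta\|=\tilde O((nt)^{-1/2})$. Lemma A.2 for the reduced sample now gives
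$$(G-G_{\setminus\mathcal W})(\hat\theta)=\hat H(\hat\theta_{\setminus\mathcal W}-\hat\theta)+\tilde O\big(r/\sqrt n+r^2+\sqrt r/n+n^{-2}\big).$$
The remainder is $\tilde O(1/(n\sqrt t))$, and the loss is Lipschitz. ∎

### B. The Limit Law

Assumption 2 is in force from here on. For $\theta\in B$, write $r=y-\theta^{\rm T}x$ for the residual of $z=(x,y)$, and $R$ for that of $Z$. Then
$$g(z,z')+g(z',z)=-(x-x')\operatorname{sgn}(r-r'). \tag{7}$$
The density of $(X,R)$ is $p_X(x)p(r+\theta^{\rm T}x\mid x)$. Its second factor varies with $x$ by a bounded ratio. Hence **$X$ given $R$ has a uniformly bounded density**.

By (7), $\psi(z)=-(\Pr(R\le r)-\frac12)x+\beta(r)$ for some function $\beta$. So $\psi(Z)$ has a density and $V\succ0$. The function $L(a,\cdot)$ has uniformly bounded variation and vanishes for $|s|>C\|a\|$. Also $J(-x,-s)=-J(x,s)$ for almost every $s$. These facts show that $K^*$ is admissible.

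The next lemma is a central limit theorem in a window of width $1/n$ whose position depends on the data. We reveal enough of the data to locate the window, while leaving the kinks inside it random. Put
$$\eta=n^{-3/4},\qquad \bar Z=(X,\eta\lfloor Y/\eta\rfloor),\qquad \mathcal G=\sigma(\bar Z_1,\dots,\bar Z_n).$$

**Lemma B.1.** *Let $f_n(a,\cdot)$ have supremum norm, $L^1$ norm and total variation bounded uniformly in $a$ and $n$. Suppose that $f_n\to f_\infty$ in $L^2(\mathrm{law}(X-X')\otimes ds)$, with $f_\infty$ even. Then*
$$n^{3/2}Uf_n(a,nm(\hat\theta))=\mu_n+D_n+o_P(1),$$
*where $\mu_n$ is $\mathcal G$-measurable, and the law of $D_n$ given $\mathcal G$ converges in probability to $N(0,2\iint f_\infty^2\,ds\,d\nu)$. If $\int f_n\,ds=0$ and the supports in $s$ are uniformly bounded, then $\mu_n=o_P(1)$.*

*Proof.* Replacing $f_n$ by its even part does not change the average. We may thus assume that $f=f_n(a,nm(\theta))$ is symmetric in the two samples. Its projection is
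$$E[f\mid Z=(x,y)]=\frac1nE\int f_n(a,s)\,p(y-a^{\rm T}\theta-s/n\mid X')\,ds. \tag{8}$$
This is $O(1/n)$ and is $O(1/n)$-Lipschitz in $(y,\theta)$.

*Step 1: locating the window.* Given $\mathcal G$, the $Y_i$ are independent with densities at most $C/\eta$. Resampling $Y_i$ within its cell changes the subgradient at $\hat\theta$ only through pairs containing $i$ with $|m(\hat\theta)|\le\eta$. By Lemma A.2(a) and strong convexity, the minimizer moves by $\tilde O(\eta/n)$. Since minimizers are bounded, the conditional Efron–Stein inequality gives
$$E\|\hat\theta-E[\hat\theta\mid\mathcal G]\|^2=\tilde O(\eta^2/n)=\tilde O(n^{-5/2}).$$
So there is a $\mathcal G$-measurable grid point $\theta^0$ with $\|\hat\theta-\theta^0\|\le n^{-9/8}$ with probability tending to one.

For two grid points at distance $\rho\le2n^{-9/8}$, the difference of the corresponding kernels satisfies Lemma A.1 with this $\rho$, by bounded variation. Its projections are $O(\rho/n)$ by (8). Hence $n^{3/2}Uf$ changes by $\tilde O(n^{-1/16})$, and we may replace $\hat\theta$ by $\theta^0$. The bounds below hold on the whole grid, and therefore at $\theta^0$.

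*Step 2: conditional projections.* Put
$$f'_{ij}=E[f_{ij}\mid Z_i,\bar Z_j],\qquad f''_{ij}=E[f_{ij}\mid\bar Z_i,\bar Z_j],\qquad W_{ij}=f_{ij}-f'_{ij}-f'_{ji}+f''_{ij}.$$
Then $Uf=Uf''+2U(f'-f'')+UW$. With $\bar m_{ij}$ the margin of the rounded pair,
$$E\big[|f_{ij}|\,\big|\,Z_i,\bar Z_j\big]\le\kappa_{ij}:=\frac C\eta\int_{-\eta}^{\eta}|f_n(a_{ij},n(\bar m_{ij}+x))|\,dx\le\frac C{n\eta}.$$
The kernel $\kappa$ is symmetric, and integrating it over either sample gives $O(1/n)$.

Apply Lemma A.1 to $n\eta f'$ and $n\eta f''$ with $\rho=\eta$. The remainders in $Uf'$ and $Uf''$ are $\tilde O(n^{-2}\eta^{-1/2})=\tilde O(n^{-13/8})$. The kernel $f'-f''$ has mean zero. One of its projections vanishes, and the other is $E[f\mid Z]-E[f\mid\bar Z]=O(\eta/n)$ by (8). Thus $n^{3/2}U(f'-f'')=o_P(1)$.

Set $\mu_n=n^{3/2}Uf''$ and $D_n=n^{3/2}UW$, both at $\theta^0$. Under the additional hypotheses of the lemma, (8) is $O(n^{-2})$, so $\mu_n=o_P(1)$.

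*Step 3: conditional normality.* We have $E[W_{ij}^2\mid\mathcal G]=E[f_{ij}^2\mid\mathcal G]+O(\kappa_{ij}^2)$. Lemma A.1 gives
$$U\kappa^2=\tilde O(n^{-5/4}),\qquad UE[f^2\mid\mathcal G]=Ef^2+\tilde O(n^{-3/2}).$$
The conditional density of $m(\theta)$ given $(X,X')$ is bounded and continuous in both its argument and $\theta$. Changing variables as in (8), and using $\theta^0\to\theta^*$, we obtain
$$\operatorname{Var}(D_n\mid\mathcal G)=\frac{2n^2}{n-1}UE[W^2\mid\mathcal G]\longrightarrow2\iint f_\infty^2\,ds\,d\nu$$
in probability. If the limit is zero, Chebyshev's inequality finishes the proof.

Otherwise, $\sum_{i<j}W_{ij}$ has conditional variance of order $n$. We use de Jong's theorem [6, Proposition 3.2]: a sum of degenerate pair terms in independent variables is asymptotically normal after standardization if
$$\sum EW_{ij}^4,\qquad\sum EW_{ij}^2W_{il}^2,\qquad\sum|EW_{ij}W_{jl}W_{lq}W_{qi}|,$$
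summed over distinct indices, are all of smaller order than its squared variance.

Here $|W_{ij}|\le C$ and $E[|W_{ij}|\mid Z_i,\mathcal G]\le4\kappa_{ij}$. Moreover, $\max_i\sum_j\kappa_{ij}=\tilde O(1)$ by Lemma A.1. In each product, bound factors by constants until a path remains, and integrate from an end of the path. Each conditional sum is $\tilde O(n)=o(n^2)$, as required. ∎

**Proof of Theorem 4.2.** Let $\hat\Sigma=n^{-1}\sum_i\psi_i\psi_i^{\rm T}$. By (4), $\delta_c=H^{-1}(v_c-\xi(\delta_c))+\tilde O(1/n)$. Therefore
$$n(\mathrm{ACV}(M)-\mathrm{CV})=4\operatorname{tr}\big((M^{-1}-H^{-1})\hat\Sigma\big)+U[g_c(\hat\theta)^{\rm T}H^{-1}\xi(\delta_c)]+\tilde O(1/n).$$
By (5) and Lemma A.2(a,d), replacing $(\delta_c,H^{-1}g_c(\hat\theta))$ by $(u^\circ(Z_c),w^\circ(Z_c))$ costs $\tilde O(n^{-3/4})$.

Next partition the range of $u^\circ$ into cubes of side $\epsilon=n^{-1/(4d)}$. On each cube, $\xi$ oscillates by $\tilde O(\sqrt{\epsilon/n})$. The empirical and population means of $w^\circ\mathbf 1\{u^\circ\in\text{cube}\}$ differ by $\tilde O(n^{-1/2})$. Since $\xi=\tilde O(n^{-1/2})$, we may replace $U$ by expectation over a fresh pair, with $\xi$ held fixed, at cost $\tilde O(\sqrt{\epsilon/n}+\epsilon^{-d}/n)$. Using (2), we obtain
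$$\begin{aligned}n(\mathrm{ACV}(M)-\mathrm{CV})={}&4\operatorname{tr}\big((M^{-1}-H^{-1})\hat\Sigma\big)+\operatorname{tr}\big((\lambda I-H)V\big)\\&+nUL(a,nm(\hat\theta))+o_P(n^{-1/2}).\end{aligned}\tag{9}$$

For $M=\hat H_K$, Lemma A.1 with $\rho=1/n$ and (8) give $M-H=\tilde O(n^{-1/2})$. The first trace in (9) is then $-\operatorname{tr}((M-H)V)+\tilde O(1/n)$. Since $\operatorname{tr}((M-\lambda I)V)=nU[QK]$,
$$n^{3/2}(\mathrm{ACV}(\hat H_K)-\mathrm{CV})=n^{3/2}U\big[(L-QK)(a,nm(\hat\theta))\big]+o_P(1).$$
Lemma B.1 applies with $\int(L-QK)\,ds=0$. Uniqueness of $K^*$ follows from $Q(a)>0$ for $a\ne0$. ∎

**Proof of Theorem 4.3.** Let $\sigma_*^2$ be the infimum of $\sigma^2(K)$ over all $K\in L^2(\mathbb R)$ that do not depend on $a$, including $K=0$. The functions $Q(a)K(s)$ form a closed subspace of $L^2(\nu\otimes ds)$.

If $\sigma_*=0$, then $K^*(a,\cdot)=K$ for one such $K$ and $\nu$-almost every $a$. The measure $\nu$ is equivalent to the law of $X-X'$, so it charges every punctured neighborhood of zero. Since $K^*(a,s)=0$ for $|s|>C\|a\|$, this forces $K=0$, contradicting $\int K^*ds=1$. Hence $\sigma_*>0$.

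Passing to a subsequence, assume that $nh_n\to\tau\in(0,\infty]$. Write $K_n(s)=\varphi(s/(nh_n))/(nh_n)$.

If $\tau<\infty$, the $K_n$ are admissible with a common constant and converge in $L^2$. The preceding proof then gives a centered normal limit with variance at least $\sigma_*^2$.

If $\tau=\infty$, the entries of $aa^{\rm T}K_n$ satisfy Lemma B.1 with limit zero. So $\hat H_{h_n}$ is within $o_P(n^{-1/2})$ of a $\mathcal G$-measurable matrix. The same holds for its inverse, because $\hat H_{h_n}\succeq\lambda I$. It also holds for $\hat\Sigma$: computing that matrix from the rounded data at $\theta^0$ changes it by $O_P(\eta\log^Cn)$, by Lemma A.2(a).

Apply Lemma B.1 to $L$ in (9). Up to $o_P(1)$, the rescaled error is a $\mathcal G$-measurable shift plus a variable whose conditional law tends to $N(0,\sigma^2(0))$. A shift cannot increase the probability that a centered Gaussian lies in $[-x,x]$, and $\sigma^2(0)\ge\sigma_*^2$. ∎

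### C. Cancellation Between Folds

We use the following bound from [3, Section 3]. Suppose that $h_S(z)$, built from an i.i.d. sample $S$ of size $N$, is bounded by $A$ and changes by at most $\gamma$ when one sample is replaced. Then, for $p\ge2$,
$$\|(P_N-P)h_S\|_p\le C\big(p\gamma\log N+A\sqrt{p/N}\big). \tag{10}$$
Below, $P^2f_S$ is the integral over a fresh pair with $S$ fixed, and $\Lambda$ denotes a sufficiently large power of $\log n$.

**Lemma C.1.** *Let $\chi\ge0$ satisfy $\sup_{z'}E\chi(Z,z')\le C$. Let $\mathcal S$ be a set of samples of overwhelming probability on which $\sup_z\sum_j\chi(z,Z_j)\le\Lambda n$. Suppose that, for all $S,S'\in\mathcal S$ differing in $q$ positions,*
$$|f_S|\le\Lambda\chi/\sqrt n,\qquad|f_S-f_{S'}|\le\Lambda\chi q/n.$$
*Then $Uf_S-P^2f_S=\tilde O(1/n)$.*

*Proof.* Extend $f_S$ to all samples by the McShane formula $\inf_{S'\in\mathcal S}\{f_{S'}+\Lambda\chi\,q(S,S')/n\}$, clipped at $\pm\Lambda\chi/\sqrt n$. The extension is universally measurable and satisfies both bounds everywhere.

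Split the indices into sets $I,I'$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with empirical laws $P_I,P_{I'}$. Then
$$(P_I\otimes P_{I'}-P^2)f_S=(P_I-P)h_S+(P_{I'}-P)h'_S,$$
where $h_S(z)=P_{I'}f_S(z,\cdot)$ and $h'_S(z')=Pf_S(\cdot,z')$.

For the first term, condition on the samples in $I'$. Whenever $\sup_z\sum_{j\in I'}\chi(z,Z_j)\le\Lambda n$, bound (10) applies with $A=2\Lambda^2/\sqrt n$ and $\gamma=2\Lambda^2/n$. For the second term, condition on the samples in $I$ and use $E\chi\le C$. Thus the left side, multiplied by $\mathbf 1_{\mathcal S}$, has $L^p$ norm at most $Cp\Lambda^2(\log n)/n$.

The average of $P_I\otimes P_{I'}$ over all splits is $U$. The triangle inequality and Markov's inequality with $p=\log^2n$ finish the proof. ∎

**Proof of Theorem 4.4.** By (4), (6) and Theorem 4.1,
$$n(\mathrm{ACV}_2-\mathrm{CV})=U\big[g_c(\hat\theta)^{\rm T}\hat H^{-1}\big(\xi(\delta_c)-\xi(\hat H^{-1}v_c)\big)\big]+\tilde O(1/n). \tag{11}$$
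We apply Lemma C.1 twice, first to the average over folds and then to the average over kinks.

*Step 1: a fixed center.* Fix a deterministic $\theta$ and a symmetric matrix $M$, within $\tilde O(n^{-1/2})$ of $\theta^*$ and $H$ respectively. For a sample $S$, define $\Gamma_S$ and $\xi_S$ with $\theta$ in place of $\hat\theta$. Put
$$\delta_S(v)=\arg\min_\delta\big\{n^2F(\theta+\delta/n)-(nG(\theta)+v)^{\rm T}\delta\big\},$$
$$\psi_S(z)=\frac1{2(n-1)}\sum_{j=1}^n\big(g(z,Z_j;\theta)+g(Z_j,z;\theta)\big)-Ug(\theta),$$
and $v_S(z,z')=2\psi_S(z)+2\psi_S(z')$. Then $\psi_S(Z_i)=(U_i-U)g(\theta)$ and $\|v_S\|\le8$. For $\|v\|\le8$, both $\delta_S(v)$ and $M^{-1}v$ have norm at most $r_0=16/\lambda$.

Let $\mathcal S$ be the set of samples satisfying:

- (G1) Every interval of length $2r_0/n$ contains at most $\Lambda$ of the residuals $R_j$.
- (G2) $\|\xi_S(u)-\xi_S(u')\|\le\Lambda(\sqrt{\|u-u'\|/n}+1/n)$ for $\|u\|,\|u'\|\le2r_0$.
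- (G3) Each of the $n+1$ intervals cut out by the residuals has probability at most $\Lambda/n$ under the law of $R$.

This set has overwhelming probability. Property (G2) is (5). The other two follow from binomial tail bounds, since $R$ has a bounded density.

Work on $\mathcal S$ in Steps 2–4. Subgradients of a convex function lie in the convex hull of limits of its gradients, so (G2) gives
$$\Gamma_S(\delta_S(v))=v+\tilde O(1/n),\qquad\delta_S(v)-M^{-1}v=\tilde O(n^{-1/2}). \tag{12}$$
Suppose that $S,S'\in\mathcal S$ differ in $q\ge1$ positions. Clearly $v_S-v_{S'}=O(q/n)$. By (2) and (G1), $\xi_S-\xi_{S'}=\tilde O(q/n)$ on the ball of radius $r_0$. Since $\Gamma_S$ is $\lambda$-strongly monotone, (12) yields
$$\delta_S(v_S)-\delta_{S'}(v_{S'})=\tilde O(q/n), \tag{13}$$
uniformly in $(z,z')$.

*Step 2: few held-out models lie near a hyperplane.* Let $T$ be either $\delta_S$ or $M^{-1}$. We claim that, for a fresh pair, a unit vector $e$, a real $s$ and $\epsilon\ge1/n$,
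$$\Pr\big(|e^{\rm T}T(v_S(Z,Z'))-s|\le\epsilon\big)=\tilde O(\epsilon), \tag{14}$$
uniformly in these choices and in $S\in\mathcal S$.

Consider $\mathcal A=\{v:\|v\|\le8,\ |e^{\rm T}T(v)-s|\le\epsilon\}$. We first show that its sections parallel to $e$ have length $\tilde O(\epsilon)$. For $T=M^{-1}$, this holds because $e^{\rm T}M^{-1}e$ is bounded below. For $T=\delta_S$, take $v,v+\tau e\in\mathcal A$ and let $\Delta=T(v+\tau e)-T(v)$. Strong convexity gives
$$\lambda\|\Delta\|^2\le\tau e^{\rm T}\Delta\le2|\tau|\epsilon.$$
Meanwhile, (12) and (G2) give $|\tau|\le C\|\Delta\|+C\Lambda^2/n$. Together these imply $|\tau|\le C(\epsilon+\Lambda^2/n)$.

By (7), for some function $\beta_S$,
$$\psi_S(z)=-\alpha_S(r)x+\beta_S(r),\qquad\alpha_S(r)=\frac1{2(n-1)}\sum_j\operatorname{sgn}(r-R_j).$$
Given $(R,Z')$, the vector $v_S$ is therefore a translate of $-2\alpha_S(R)X$, where $X$ has bounded support and bounded density. By Fubini's theorem, it lies in $\mathcal A$ with conditional probability at most $\min(1,\tilde O(\epsilon)/|\alpha_S(R)|)$. Property (G3) gives $\Pr(|\alpha_S(R)|\le x)\le\Lambda(2x+1/n)$. Summing over dyadic ranges of $|\alpha_S(R)|$ proves (14).

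*Step 3: the average over folds.* As functions of a pair, write $\delta=\delta_S(v_S)$, $u=M^{-1}v_S$ and $w=M^{-1}g(\theta)$. Put
$$\Phi_S=w^{\rm T}\big(\xi_S(\delta)-\xi_S(u)\big).$$
By (G2), $\Phi_S=\tilde O(n^{-1/2})$. The bound in (G2) is also $\tilde O(\|u-u'\|+1/n)$. With the stability bounds of Step 1, this gives $\Phi_S-\Phi_{S'}=\tilde O(q/n)$. Lemma C.1 with $\chi=1$ yields
$$U\Phi_S=P^2\Phi_S+\tilde O(1/n).$$

*Step 4: the average over kinks.* The matrix $H(\cdot)$ is Lipschitz, and both $\delta-u$ and $H(\theta)-H$ are $\tilde O(n^{-1/2})$. Thus, for each fixed value of $(\delta,u)$,
$$\xi_S(\delta)-\xi_S(u)=n(U-P^2)\big[g(\theta+\delta/n)-g(\theta+u/n)\big]+\tilde O(1/n).$$
Integrating against $w$ gives $P^2\Phi_S=(U-P^2)f_S+\tilde O(1/n)$, where
$$f_S(z,z')=nE\big[(w^{\rm T}a)\big(\mathbf 1\{a^{\rm T}\delta\ge s\}-\mathbf 1\{a^{\rm T}u\ge s\}\big)\big].$$
Here $a=a(z,z')$ and $s=nm(z,z';\theta)$, and $E$ averages over the fresh pair that defines $(w,\delta,u)$.

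Take $\chi=n\mathbf 1\{|s|\le r_0\}$. It meets the conditions of Lemma C.1, by (G1) and the bounded density of $R$. The function $f_S$ vanishes where $\chi=0$.

Two points lie on opposite sides of a hyperplane only if each is within their mutual distance of it. Hence (12) and (14) give $|f_S|\le\chi\,\tilde O(n^{-1/2})$. In the same way, (13), (14) and $v_S-v_{S'}=O(q/n)$ give $|f_S-f_{S'}|\le\chi\,\tilde O(q/n)$. Lemma C.1 and Step 3 now show that
$$U\Phi_S=\tilde O(1/n). \tag{15}$$

*Step 5: the fitted center.* By a union bound, (15) holds simultaneously on an $n^{-2}$-net of the allowed values of $(\theta,M)$. Choose the net point nearest to $(\hat\theta,\hat H)$.

Lemma A.2(a) gives $v_c=v_S(Z_c)+\tilde O(1/n)$ and $\Gamma=\Gamma_S+\tilde O(1/n)$ on bounded sets. It also shows that $g_c(\hat\theta)=g_c(\theta)$ outside a fraction $\tilde O(n^{-2})$ of the pairs. By (4), (12) and strong monotonicity, $\delta_c=\delta_S(v_S(Z_c))+\tilde O(1/n)$.

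By (5), the average in (11) therefore differs from $U\Phi_S$ by $\tilde O(1/n)$. Together with (15), this proves $\mathrm{ACV}_2-\mathrm{CV}=\tilde O(n^{-2})$. ∎
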